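\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Increment Majorization: A Short Proof of the Error Bound for Time-Varying Sample Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Wu bound the error of their Dynamic Influence Tracker (DIT) on any window of training, for losses that need not be convex. Their proof solves an error recurrence up to each endpoint of the window and adds the results. We replace it with one identity and one induction on the increments of the error.
This has three consequences: 1) The bound holds for each sequence of mini-batches, and three of the seven assumptions can be dropped. 2) The sum of two exponentials improves to a difference, with an optimal constant. 3) The hypotheses that the argument needs become explicit. The printed statement departs in three places from the hypotheses that its proof uses, and we show that each departure makes it false. We prove the full bound under the hypotheses that the original proof uses.
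\end{abstract}

\section{Introduction}
An estimate of a training sample's influence is useful only if it stays close to the result of retraining without that sample. The Dynamic Influence Tracker (DIT) of Xu and Wu~\cite{xu2025} provides such an estimate for any window of stochastic gradient descent (SGD). Their main theorem~\cite[Theorem~1, Appendix~B]{xu2025} bounds its expected error. The proof takes six steps, which include splitting the local error, taking expectations, unrolling a recurrence and summing a geometric series.

Two questions arise:

\textit{1) How much of this argument is needed?}

\textit{2) Under exactly which hypotheses is the bound true?}

To answer the first, we bound how far the error \emph{moves} in each step. The error on a window is the sum of these movements, and their bounds can be chosen to telescope. The complete proof is in Appendix~\ref{app:proof}. It uses only the fundamental theorem of calculus, the triangle inequality and induction.

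The answer to the second is that the printed statement needs correction. First, one of its Hessians has the wrong denominator. Second, it bounds the distance between the two training runs only inside the window. Third, it does the same for the learning rate. In each case the original proof uses the correct version, and so do we. Appendix~\ref{app:examples} shows that none of the three corrections can be omitted.

The new proof offers the following:
\begin{itemize}
\item \textbf{Fewer Ingredients.} No recurrence is unrolled, no series is estimated, and no probabilistic argument is made.
\item \textbf{Fewer Assumptions.} The Lipschitz condition on gradients, the bound on gradients and the restriction $\eta_t\le 1/L_H$ on learning rates are not used.
\item \textbf{Sharp Window Bound.} The resulting bound implies the original one, shrinks with the window, and cannot be improved by a constant factor.
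\end{itemize}

\section{Preliminaries}
Fix samples $z_1,\dots,z_N$ and the index $j$ of the sample to be removed. The losses $\ell(z_i;\theta)$ are twice differentiable in $\theta$, with gradients $g(z_i;\theta)$. Both runs below stay in a set $\Theta\subseteq\mathbb R^p$ that contains the segments joining their corresponding iterates, as the Taylor expansion in~\cite{xu2025} also requires. Norms are Euclidean for vectors and spectral for matrices.

\begin{definition}[SGD]
Given $\theta^{[0]}$, nonempty mini-batches $S_t\subseteq\{1,\dots,N\}$ and a fixed schedule of learning rates $\eta_t\ge0$, let
\begin{equation}\label{eq:sgd}
\theta^{[t+1]}=\theta^{[t]}-\frac{\eta_t}{|S_t|}\sum_{i\in S_t}g(z_i;\theta^{[t]}).
\end{equation}
\end{definition}

\begin{definition}[Counterfactual SGD~\cite{hara2019}]
The run without $z_j$ has $\theta_{-j}^{[0]}=\theta^{[0]}$ and
\begin{equation}\label{eq:loo}
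\theta_{-j}^{[t+1]}=\theta_{-j}^{[t]}-\eta_tF_t(\theta_{-j}^{[t]}),
\end{equation}
where $F_t(\theta)=\frac1{|S_t|}\sum_{i\in S_t\setminus\{j\}}g(z_i;\theta)$.
\end{definition}

\section{Estimation Error in a Time Window}
\subsection{Problem Formulation}
Write $d_t=\theta_{-j}^{[t]}-\theta^{[t]}$. For $0\le t_1<t_2$, the quantity to be estimated is
\begin{equation}
\Delta\theta_{-j}^{[t_1,t_2]}=d_{t_2}-d_{t_1}.
\end{equation}

\subsection{The DIT Estimator}
The mini-batch Hessian and the contribution of $z_j$ to step $t$ are
\begin{align}
H^{[t]}&=\frac1{|S_t|}\sum_{i\in S_t}\nabla^2\ell(z_i;\theta^{[t]}),\\
v_t&=\mathbf 1_{j\in S_t}\frac{\eta_t}{|S_t|}\,g(z_j;\theta^{[t]}).
\end{align}

\begin{definition}[DIT Estimator~\cite{xu2025}]
Let $\hat d_0=0$ and
\begin{equation}\label{eq:dit}
\hat d_{t+1}=\hat d_t-\eta_tH^{[t]}\hat d_t+v_t.
\end{equation}
The estimator is $\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}=\hat d_{t_2}-\hat d_{t_1}$.
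\end{definition}

The formula in~\cite[Section~III-B]{xu2025} is this difference with Eq.~\eqref{eq:dit} written out in products of the matrices $I-\eta_tH^{[t]}$. We do not need that form.

\subsection{The Error Bound and Its Hypotheses}\label{sec:bound}
Let $M_H$ bound the per-sample Hessians and let $L_H$ be their Lipschitz constant. Let $M$ bound $\|d_t\|$, and let $\epsilon_H$ bound $\|H^{[t]}-H_{-j}^{[t]}\|$, where $H_{-j}^{[t]}$ is the mini-batch Hessian without $z_j$. With $\tilde B=L_HM^2/2+\epsilon_HM$, the bound of Xu and Wu is
\begin{equation}\label{eq:xw}
\begin{split}
&\mathbb E\bigl\|\Delta\theta_{-j}^{[t_1,t_2]}-\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}\bigr\|\\
&\le\frac{\tilde B}{M_H}\bigl(\mathrm e^{M_H\eta_{\max}(t_2+1)}+\mathrm e^{M_H\eta_{\max}(t_1+1)}-2\bigr),
\end{split}
\end{equation}
where the expectation is over the mini-batches. Their proof uses three conventions that differ from their printed statement.
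\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $H_{-j}^{[t]}$ has denominator $|S_t|$, so that $H_{-j}^{[t]}=\nabla F_t(\theta^{[t]})$. It is used this way in their Appendix~A and in Step~2 of their proof. The statement prints the denominator $|S_t\setminus\{j\}|$.
\item $M$ bounds $\|d_t\|$ on $[0,t_2]$. Their Step~5 applies it from time $0$. The statement prints $[t_1,t_2]$.
\item $\eta_{\max}$ is the largest learning rate on $[0,t_2]$, again as in their Step~5. The statement prints $[t_1,t_2]$.
\end{enumerate}
Theorem~\ref{thm:main} proves Eq.~\eqref{eq:xw} under these conventions. Theorem~\ref{thm:examples} shows that it fails if any one of them is replaced by its printed version.

\section{Increment Majorization}
Let $e_t=d_t-\hat d_t$, so that the error on a window is $e_{t_2}-e_{t_1}$. We exhibit a scalar sequence $r_t$ with $r_0=0$ and
\[
\|e_{t+1}-e_t\|\le r_{t+1}-r_t.
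\]
This inequality does two jobs. Summed from time $0$, it gives $\|e_t\|\le r_t$, which is all that is needed to prove it at the next step. Summed over the window, it gives the theorem. Table~\ref{tab:compare} shows what this replaces.

\begin{table}[h]
\centering
\footnotesize
\caption{Comparison of the two proofs}
\label{tab:compare}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{ll}
\toprule
\textbf{Xu and Wu~\cite{xu2025}} & \textbf{This paper}\\
\midrule
Auxiliary run, per-sample remainders (Steps 1--2) & One identity\\
Recurrence in expectation (Steps 3--4) & Not needed\\
Unrolling and geometric series (Step 5) & One induction\\
Adding two endpoint bounds (Step 6) & Same telescoping\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
The estimator in Eq.~\eqref{eq:dit} originates with SGD-influence~\cite{hara2019}, which comes with a non-convex error bound for one epoch. Wang et al.~\cite{wang2024} bound the error of removing a sample from a single step when learning rates and curvature decay. Deng et al.~\cite{deng2026} classify the errors of such estimators and extend them to AdamW. The window formulation and Eq.~\eqref{eq:xw} are due to Xu and Wu~\cite{xu2025}.

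The closest later analysis is that of Shi et al.~\cite{shi2025}. They derive an exact pathwise recursion for the error, unroll it into a sum of matrix products, and bound the final error in terms of a gradient bound. Our Eq.~\eqref{eq:identity} is their recursion written with an averaged Hessian, and the one-step estimate that follows it corresponds to Step~2 in~\cite{xu2025}. Shi et al. also identify the removed sample's Hessian as a source of error linear in $d_t$. Our counterexample for (C1) exploits that effect.

The comparison of increments is the majorizing-sequence method of Kantorovich, familiar from the analysis of Newton's method~\cite{ortega1968,miel1980}. Here it acts as a discrete Gr\"onwall argument, like the one used for Euler's method~\cite{hairer1993}.

These tools are classical. Our contribution is to apply them to the increments of the DIT error, which removes the unrolling in~\cite{xu2025,shi2025} and yields a sharp window bound, and to supply the counterexamples.

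\section{Conclusion}
The DIT error bound follows from one identity and one induction once its hypotheses are stated as the original proof uses them. The same argument gives a stronger bound, valid for each sequence of mini-batches, from four of the seven assumptions.

\onecolumn
\appendices

\section{Estimation Error Analysis by Increment Majorization}\label{app:proof}
The assumptions keep their labels from~\cite{xu2025}.

\begin{theorem}[Window Error Bound for DIT]\label{thm:main}
Let $0\le t_1<t_2$. Suppose that, for all $i$, all $\theta,\theta'\in\Theta$ and all $0\le t<t_2$:
\begin{enumerate}[leftmargin=3em]
\item[(A2)] $\|\nabla^2\ell(z_i;\theta)-\nabla^2\ell(z_i;\theta')\|\le L_H\|\theta-\theta'\|$;
\item[(A4)] $\|H^{[t]}-H_{-j}^{[t]}\|\le\epsilon_H$, where $H_{-j}^{[t]}=\nabla F_t(\theta^{[t]})$;
\item[(A6)] $\|d_t\|\le M$;
\item[(A7)] $\|\nabla^2\ell(z_i;\theta)\|\le M_H$, where $M_H>0$.
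\end{enumerate}
Put $\tilde B=L_HM^2/2+\epsilon_HM$ and $P_t=\prod_{s=0}^{t-1}(1+\eta_sM_H)$. Then
\begin{equation}\label{eq:main}
\bigl\|\Delta\theta_{-j}^{[t_1,t_2]}-\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}\bigr\|\le\frac{\tilde B}{M_H}\,(P_{t_2}-P_{t_1}).
\end{equation}
In particular, if the mini-batches are random and the assumptions hold almost surely, then Eq.~\eqref{eq:xw} holds with $\eta_{\max}=\max_{t\le t_2}\eta_t$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The Increment of the Error}

Let $e_t=d_t-\hat d_t$ and $A_t=\int_0^1\nabla F_t(\theta^{[t]}+sd_t)\,ds$, so that $F_t(\theta_{-j}^{[t]})-F_t(\theta^{[t]})=A_td_t$. Subtracting Eq.~\eqref{eq:sgd} from Eq.~\eqref{eq:loo} gives $d_{t+1}=d_t-\eta_tA_td_t+v_t$. Subtracting Eq.~\eqref{eq:dit} then gives
\begin{equation}\label{eq:identity}
e_{t+1}-e_t=-\eta_t\bigl((A_t-H^{[t]})d_t+H^{[t]}e_t\bigr).
\end{equation}
By (A2), $\nabla F_t$ is $L_H$-Lipschitz, so (A4) and (A6) give $\|A_t-H^{[t]}\|\le\int_0^1(\epsilon_H+sL_HM)\,ds=\epsilon_H+L_HM/2$. Hence, by (A6) and (A7),
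\begin{equation}\label{eq:step}
\|e_{t+1}-e_t\|\le\eta_t\bigl(\tilde B+M_H\|e_t\|\bigr).
\end{equation}

\textbf{Step 2: The Majorant}

The numbers $r_t=\frac{\tilde B}{M_H}(P_t-1)$ satisfy $r_{t+1}-r_t=\eta_t(\tilde B+M_Hr_t)$. We claim that
\begin{equation}\label{eq:major}
\|e_{t+1}-e_t\|\le r_{t+1}-r_t\qquad(0\le t<t_2).
\end{equation}
If this holds at all steps before $t$, then $\|e_t\|\le r_t$, because $e_0=0$ and $r_0=0$. Eq.~\eqref{eq:step} then gives it at step $t$. Summing Eq.~\eqref{eq:major} over $t_1\le t<t_2$ proves Eq.~\eqref{eq:main}. Eq.~\eqref{eq:xw} follows since $P_{t_2}-P_{t_1}\le\mathrm e^{M_H\eta_{\max}t_2}-1$.
\end{proof}

\begin{remark}
The matrix in (A4) is $H^{[t]}-H_{-j}^{[t]}=\mathbf 1_{j\in S_t}\nabla^2\ell(z_j;\theta^{[t]})/|S_t|$. If all batches have size at least $b$, then (A4) holds automatically with $\epsilon_H=M_H/b$. If $z_j$ occurs in at most one batch, then (A4) can be dropped and $\epsilon_H$ set to $0$: the matrix vanishes at every step without $z_j$, and $d_t=0$ at the step with $z_j$.
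\end{remark}

\begin{remark}
The same proof gives a bound under the hypotheses exactly as printed in~\cite{xu2025}, where $M$ and $\eta_{\max}$ refer only to the window. Let $b$ be the smallest batch size in the window. There Eq.~\eqref{eq:step} holds with $B'=L_HM^2/2+M_HM/b$ in place of $\tilde B$. Run Step~2 from time $t_1$, with $r_t=(\|e_{t_1}\|+B'/M_H)P_t/P_{t_1}-B'/M_H$. This gives
\[
\|e_{t_2}-e_{t_1}\|\le\Bigl(\|e_{t_1}\|+\frac{B'}{M_H}\Bigr)\bigl(\mathrm e^{M_H\eta_{\max}(t_2-t_1)}-1\bigr).
\]
The role of (C2) and (C3) is to control the inherited error $e_{t_1}$.
\end{remark}

\section{Sharpness and Necessity of the Conventions}\label{app:examples}
This appendix is not used in the proof of Theorem~\ref{thm:main}. The remaining assumptions of~\cite{xu2025} are (A1) the gradients are $L_g$-Lipschitz, (A3) $\eta_t\le1/L_H$, and (A5) the gradients have norm at most $G$.

\begin{theorem}[Sharpness and Counterexamples]\label{thm:examples}
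Even when (A1), (A3) and (A5) are also assumed:
\begin{enumerate}[label=(\alph*)]
\item Eq.~\eqref{eq:main} becomes false if its right-hand side is multiplied by an absolute constant smaller than $1$.
\item Eq.~\eqref{eq:xw} becomes false if any one of (C1)--(C3) is replaced by its printed version and the other two are kept.
\end{enumerate}
\end{theorem}

\begin{proof}
In every example $\Theta=[0,2]$, $\theta^{[0]}=2$, $j=1$, and the batches are deterministic. We specify the losses by their derivatives $g_i=g(z_i;\cdot)$. These are polynomials, so (A1) and (A5) hold on $\Theta$. We always have $0<\eta_t\le1$ and $0<L_H\le1$, so (A3) holds. Steps 1--3 use
\[
g_1=4/\eta_0,\qquad g_2=0,\qquad g_3(\theta)=\theta^2/2-\theta,\qquad S_0=\{1,2\},
\]
and $z_1$ occurs in no later batch. Thus $\theta^{[1]}=0$, $\theta_{-j}^{[1]}=2$ and $\hat d_1=2$. Both Hessians in $S_0$ vanish, so $\epsilon_H=0$ with either denominator.

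\textbf{Step 1: Sharpness}

Let $S_t=\{3\}$ for $t\ge1$. Since $g_3(0)=g_3(2)=0$, the runs remain at $0$ and $2$. We may take $L_H=M_H=1$ and $M=2$, so $\tilde B=2$. For $t\ge1$ we have $d_t=2$ and $H^{[t]}=-1$, and therefore $\hat d_t=2P_t/(1+\eta_0)$. For every window with $t_1\ge1$,
\begin{equation}\label{eq:sharp}
|e_{t_2}-e_{t_1}|=\frac{2(P_{t_2}-P_{t_1})}{1+\eta_0}.
\end{equation}
This is the right-hand side of Eq.~\eqref{eq:main} divided by $1+\eta_0$. Letting $\eta_0\to0$ proves (a).

\textbf{Step 2: The Printed Version of (C3)}

In the same example, take $\eta_0=\dots=\eta_4=1$ and $\eta_t=0.01$ for $t\ge5$. Then $P_5=32$ and $P_6=32.32$, so by Eq.~\eqref{eq:sharp} the error on $[5,6]$ is $0.32$. The largest learning rate on this window is $0.01$. With that value, Eq.~\eqref{eq:xw} would bound the error by $2(\mathrm e^{0.07}+\mathrm e^{0.06}-2)<0.27$.

\textbf{Step 3: The Printed Version of (C2)}

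Add a sample with $g_4(\theta)=\theta^2/2$, so that $L_H=1$ and $M_H=2$. Take all $\eta_t=1$, $S_1=\{4\}$, and $S_t=\{3\}$ for $t\ge2$. Then $H^{[1]}=0$ and $H^{[2]}=-1$. For $t=0,1,2,3$,
\[
\theta^{[t]}=2,0,0,0;\qquad\theta_{-j}^{[t]}=2,2,0,0;\qquad\hat d_t=0,2,2,4.
\]
The error on $[2,3]$ is $2$. The runs coincide on this window, so the printed assumption allows every $M>0$. The right-hand side of Eq.~\eqref{eq:xw} tends to $0$ with $M$.

\textbf{Step 4: The Printed Version of (C1)}

Take instead two samples with $g_1(\theta)=g_2(\theta)=\theta$, all $S_t=\{1,2\}$ and all $\eta_t=1$. Every per-sample Hessian equals $1$. Hence we may take $M_H=1$ and $L_H=0.01$, and the printed denominator allows $\epsilon_H=0$. For $t=0,1,2$,
\[
\theta^{[t]}=2,0,0;\qquad\theta_{-j}^{[t]}=2,1,\tfrac12;\qquad\hat d_t=0,1,0.
\]
On $[0,2]$ we may take $M=1$, and the error is $\frac12$. Eq.~\eqref{eq:xw} would bound it by $0.005\,(\mathrm e^3+\mathrm e-2)<0.11$. This completes (b).
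\end{proof}

\end{document}
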